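# Manifold Denoising under Burst Corruptions: A Fourth-Moment Law for Nonlinear Robust PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear robust PCA (NRPCA) removes sparse errors from points on a manifold in $\mathbb R^p$ by coupling robust PCA problems on overlapping patches. Suppose that the errors come in bursts, so that a coordinate is wrong throughout a region containing many patches. How large may the bursts be? We show that the answer is governed by a fourth moment. With patches of radius $\eta$, the average $\ell_1$ error of NRPCA is $O(\sqrt p\,\eta^2)$, provided that at each sample a small fraction of the coordinates is corrupted and the quartic mean of the $p$ burst radii is at most $\eta$. In particular, one coordinate may be lost on a ball whose radius is of order $p^{1/4}\eta$. The guarantee is deterministic, and the patches are computed from the corrupted data. The rate is minimax optimal, and no estimator attains it under a lower moment. Coupling is essential: there is a data set on which patchwise robust PCA is worse by a factor of order $\sqrt p$, for every patch radius and every choice of weights.

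## 1 Introduction

Lyu, Sha, Qin, Yan, Xie and Wang [11] introduced NRPCA for the mixed noise model
$$\tilde X_i=X_i+S_i+E_i,\qquad i=1,\dots,n. \tag{1}$$
Here the $X_i$ lie on an unknown $d$-dimensional manifold $\mathcal M\subset\mathbb R^p$, the $S_i$ are sparse and of arbitrary size, and the $E_i$ are small. Their convex program poses a robust PCA problem [3] on each local patch and makes all patches share one estimate of $S$.

Their experiments indicate that this sharing helps, but their theorem does not detect it. The theorem assumes that the errors have random support and that the patches are built from the clean points. Its proof then adds up bounds that hold for each patch separately.

We study errors that no single patch can correct. A sensor may fail whenever the system is near a certain state, or a pixel may be occluded over a range of poses. The affected coordinate is then wrong on a whole region of $\mathcal M$, which we call a *burst*. A patch inside the burst contains no clean value of that coordinate. We ask which families of bursts the coupled program can repair, and obtain three results.

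1. It suffices that the patch radius exceed the *quartic mean* of the burst radii over the coordinates, which can be far below the largest radius (Theorem 4.2). No knowledge of the clean neighborhoods is needed (Proposition 6.1).
2. The resulting error is minimax optimal, and the exponent four cannot be lowered for any estimator (Theorems 5.1 and 5.2).
3. Solving the patches separately loses a factor of order $\sqrt p$, even if the patch radius and weights are chosen with knowledge of the truth (Theorem 5.3).

For linear data, deterministic supports were treated by Chandrasekaran et al. [5] and by Hsu, Kakade and Zhang [8]. We take the entrywise loss and the scale of the $\ell_1$ weight from [8]. These results require every row of the error matrix to be sparse, so they do not apply to a patch inside a burst. Neither do the results for random supports [3, 6].

In scalar regression with clean covariates, Zhao and Wan [15] observed that concentrated attacks defeat a local estimator, and repaired it by a global projection onto Lipschitz functions. Moradi et al. [13] study smoothing splines under such attacks. Chan and Esedoḡlu [4] showed that an $L^1$ fit with a derivative penalty removes features according to their width. In (1) there are no clean covariates, and the $p$ coordinates share one curvature bound. The fourth moment comes from this shared bound. We are not aware of an earlier recovery guarantee for bursts in model (1).

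## 2 Methodology

Write (1) as $\tilde X=X+S+E\in\mathbb R^{p\times n}$. Coordinates are indexed by $a$ and samples by $i,j,l$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. Let $Q_x$ be the projector onto the tangent space $T_x$, and put
$$B(x,t)=\{y\in\mathcal M:\|y-x\|\le t\},\qquad \nu=\frac1n\sum_i\delta_{X_i}.$$

**Assumption A.** The following hold with parameters $\mu,K\ge1$, $0<\eta\le1/4$ and $\sigma\ge0$.

- **(A1)** $\mathcal M$ is smooth, compact, connected and without boundary, and has reach at least $1$. Its coherence is at most $\mu$, meaning that $\|Q_xe_a\|^2\le\mu d/p$ for all $x$ and $a$.
- **(A2)** $K^{-1}t^d\le\nu(B(x,t))\le Kt^d$ for all $x\in\mathcal M$ and $\eta/16\le t\le1$.
- **(A3)** $\|E_i\|\le\sigma$ for all $i$.

The coherence condition is that of [11]. Independent uniform samples satisfy (A2) with high probability once $\eta\gtrsim(\log n/n)^{1/d}$. Evenly spread samples satisfy it once $\eta\gtrsim n^{-1/d}$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,\mu,K$, while $c_d$ and $C_d$ depend only on $d$.

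We call index sets $I_1,\dots,I_n$ *patches of radius $\eta$* if
$$\{j:\|X_j-X_i\|\le\eta\}\subseteq I_i\subseteq\{j:\|X_j-X_i\|\le4\eta\}. \tag{2}$$
Put $k=n\eta^d$. By (A2), each patch has between $k/K$ and $4^dKk$ samples. The same bounds hold for the number of patches containing a given sample.

Let $Z^{(i)}$ consist of the columns of $Z$ indexed by $I_i$, and let $\mathcal C$ subtract the mean column. The NRPCA program is
$$\min_{S',\,L_1,\dots,L_n}\ \sum_{i=1}^n\Big(\lambda\|\tilde X^{(i)}-L_i-S'^{(i)}\|_F^2+\|\mathcal C(L_i)\|_*+\beta\|S'^{(i)}\|_1\Big). \tag{3}$$
We write $\hat S$ for any minimizing $S'$, and set $\hat X=\tilde X-\hat S$.

In §3 we explain informally why a fourth moment appears. The error bound is stated in §4, and the lower bounds in §5. In §6 we construct the patches from $\tilde X$. The proofs are in the appendix.

## 3 Geometric explanation

Suppose that near some point, coordinate $a$ is lost on a ball of radius $\ell_a$. Inside that ball the manifold can bend in direction $e_a$ with curvature $\kappa_a$ without changing any clean entry. This moves the coordinate by about $\kappa_a\ell_a^2$. The reach imposes only the joint constraint $\sum_a\kappa_a^2\lesssim1$, so the hidden displacement can have $\ell_1$ norm
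$$\max_{\|\kappa\|\le1}\sum_a\kappa_a\ell_a^2=\Big(\sum_a\ell_a^4\Big)^{1/2}.$$

The same quantity appears in (3). Consider a displacement field $h:\mathcal M\to\mathbb R^p$. On each patch, the nuclear norm charges the part of $h$ that is normal to $\mathcal M$ and not affine. With the weights of §4, and after normalization, this costs about $\eta^2\int\|\nabla^2h\|$. The $\ell_1$ term can gain at most $p^{-1/2}\int|h_a|$ on a burst of coordinate $a$.

Because the patches overlap, $h_a$ cannot rise inside a burst without bending somewhere. A Poincaré inequality therefore bounds the gain by $p^{-1/2}\ell_a^2\int|\nabla^2h_a|$. By Cauchy–Schwarz, the cost exceeds the total gain when $\sum_a\ell_a^4\lesssim p\eta^4$.

## 4 Error bound and choice of tuning parameters

Let $\Omega$ be a set of entries containing the support of $S$. Put $\Omega_a=\{j:(a,j)\in\Omega\}$ and $\nu_a=\frac1n\sum_{j\in\Omega_a}\delta_{X_j}$.

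**Definition 4.1.** Fix $0<\alpha\le1/2$. The *burst radius* of coordinate $a$ at $x\in\mathcal M$ is
$$\ell_a(x)=\sup\{t\ge\eta:\ \nu_a(B(x,t))>\alpha\,\nu(B(x,t))\},\qquad \sup\emptyset=0.$$
The pattern $\Omega$ is *$(\alpha,\eta)$-admissible* if, for every $i$, it has at most $\alpha p$ entries in column $i$, all $\ell_a(X_i)$ are at most $1$, and
$$\frac1p\sum_{a=1}^p\ell_a(X_i)^4\le\eta^4. \tag{4}$$

Scattered errors of local density at most $\alpha$ have burst radius zero. Condition (4) also allows $s$ coordinates to have burst radius $(p/s)^{1/4}\eta$. The affected coordinates and their radii may vary over the manifold.

**Theorem 4.2.** There are constants $b_0\ge1$, $c_0$ and $C$, depending only on $d,\mu,K$, with the following property. Let $b\ge b_0$ and $\alpha\le(c_0/b)^{\max\{2,d\}}$. Suppose that Assumption A holds, that $\Omega$ is $(\alpha,\eta)$-admissible, and that the patches satisfy (2). Then every minimizer of (3) with
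$$\lambda=\frac{b}{\sqrt k\,(\eta^2+\sigma)},\qquad\beta=\frac b{\sqrt{pk}} \tag{5}$$
satisfies
$$\frac1n\|\hat S-S\|_1+\frac1n\|\hat X-X\|_1\le C\sqrt p\,(\eta^2+\sigma).$$

**Remark.** The values of the errors are unrestricted. With $b=b_0$, the tolerated fraction $\alpha$ does not depend on $n$, $p$ or $\eta$. The weights of [11] correspond to $b\asymp\min\{k,p\}^{1/2}$. In our notation, the theorem of [11] bounds the average *Euclidean* error per sample by $C\sqrt{pk}\,(\eta^2+\sigma)$. Theorem 4.2 bounds the larger $\ell_1$ error and removes the factor $\sqrt k$. On the other hand, our $\alpha$ depends on $d,\mu,K$, whereas the random corruption rate in [11] is an absolute constant.

Coupling also helps with random errors. The theorem of [11] needs $k\gtrsim\log^2p$, although the experiments there use between 5 and 15 neighbors. With patches of bounded size, random errors produce occasional bursts, and condition (4) absorbs them.

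**Corollary 4.3.** Assume (A2) and $n\ge p$. Let each entry belong to $\Omega$ independently with probability $\rho\le\rho_0(d,K,\alpha)$. Then $\Omega$ is $(\alpha,\eta)$-admissible with probability at least
$$1-4n\exp\big(-\tfrac12p^{\min\{1,d/4\}}\big).$$

For evenly spread samples, Theorem 4.2 therefore applies with a bounded number of points per patch once $p\ge C(\log n)^{\max\{1,4/d\}}$. The error is then $O(\sqrt p\,(n^{-2/d}+\sigma))$.

## 5 Optimality and the benefit of coupling

### 5.1 Lower bounds for all estimators

The fourth moment is an obstruction for individual manifolds and patterns. Define the *gap radius* $g_a(x)=\min_{j\notin\Omega_a}\|x-X_j\|$, and let
$$\Lambda=\max_i\Big(\sum_ag_a(X_i)^4\Big)^{1/2}.$$

**Theorem 5.1.** Let $\mathcal M$ satisfy (A1) with reach at least $2$ and coherence at most $\mu/4$. Take any samples and any pattern such that $\Lambda>0$ and
$$g_a(X_i)\le1,\qquad g_a(X_i)^3\le\Lambda/\sqrt p\qquad\text{for all }a,i.$$
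(Both bounds hold if all $g_a(X_i)\le p^{-1/2}$.) Then there is a diffeomorphism $\Psi$ of $\mathbb R^p$, changing distances by a factor of at most $2$, such that $\Psi(\mathcal M)$ satisfies (A1), the points $X_i'=\Psi(X_i)$ agree with $X$ outside $\Omega$, and
$$X'_{ai}-X_{ai}\ge c_d\,g_a(X_i)^4/\Lambda\qquad\text{for all }a,i.$$

Even an estimator that is told $\Omega$ cannot distinguish $X$ from $X'$. If $\sum_ag_a(X_i)^4$ is comparable to $\Lambda^2$ at a constant fraction of the samples, its average $\ell_1$ error is at least of order $\Lambda$ on one of the two.

In the next two theorems we fix $d$, $\alpha\le1/2$, $\mu\ge32$ and $K\ge K_0(d)$. We assume that $p$ and $n\eta^d$ exceed a constant depending on $d$ and $\alpha$. The constant $c$ also depends only on $d$ and $\alpha$.

**Theorem 5.2.** Consider all data satisfying Assumption A with an $(\alpha,\eta)$-admissible pattern.

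(a) Every estimator has worst-case error $\frac1n\|\hat X-X\|_1\ge c\sqrt p\,(\eta^2+\sigma)$.

(b) Replace the exponent $4$ on both sides of (4) by $q\in(0,4]$, and let $\eta\le p^{-1/2-1/q}$. Then every estimator has worst-case error $\frac1n\sum_i\|\hat X_i-X_i\|\ge c\,p^{2/q}\eta^2$.

Part (a) matches Theorem 4.2. Part (b) with $q<4$ shows that no lower moment gives the same rate. With $q=4$, it shows that the factor $\sqrt p$ in front of $\eta^2$ is needed even for the Euclidean error.

### 5.2 Comparison with patchwise robust PCA

*Patchwise robust PCA* with parameters $r,\lambda,\beta>0$ takes the true balls $B(X_i,r)$ as patches and minimizes each summand of (3) separately. Each patch gives an estimate $\tilde X^{(i)}-\hat S^{(i)}$. For each entry, the method may output any number between the smallest and largest estimates of that entry. This covers averaging, taking medians, and using the patch centered at the sample.

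**Theorem 5.3.** Let $\eta\le p^{-1/4}$. There is a data set satisfying Assumption A, with $E=0$ and an $(\alpha,\eta)$-admissible pattern, on which patchwise robust PCA has
$$\frac1n\|\hat X-X\|_1\ge c\,p\,\eta^2\qquad\text{for all }r,\lambda,\beta>0.$$

When $\alpha$ is small enough for Theorem 4.2, the coupled program has error at most $C\sqrt p\,\eta^2$ on the same data. Small patches fail because they fit inside a burst. Large patches either retain a low-rank pattern of errors or miss the curvature of $\mathcal M$.

## 6 Estimating the patches

Ordinary distances between corrupted samples can be arbitrary. Let $d_{ij}$ instead be the Euclidean norm of $\tilde X_i-\tilde X_j$ after its $\lfloor2\alpha p\rfloor$ entries of largest magnitude have been deleted.

**Proposition 6.1.** Suppose that Assumption A holds with $\sigma\le\eta/4$, that each $S_i$ has at most $\alpha p$ nonzero entries, and that $\alpha\le c$. Then the sets $I_i=\{j:d_{ij}\le3\eta/2\}$ satisfy (2).

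Thus, for small fixed $\alpha$ and $\sigma\le\eta/4$, one computation of trimmed distances followed by one convex program attains the minimax rate $\sqrt p\,(\eta^2+\sigma)$.

The radius can be chosen by Lepski's method [10]. Suppose that the hypotheses hold at an unknown $\eta_*$. They then hold at every $\eta\in[\eta_*,1/4]$. Compute $\hat X_\eta$ for the dyadic radii between $(Kn)^{-1/d}$ and $1/4$. With $C$ from Theorem 4.2, select the smallest radius such that
$$\tfrac1n\|\hat X_\eta-\hat X_{\eta'}\|_1\le2C\sqrt p\,(\eta'^2+\sigma)\quad\text{for all dyadic }\eta'\in[\eta,1/4].$$
The smallest dyadic radius that is at least $\eta_*$ passes this test. By the triangle inequality, the selected estimate has error at most $12C\sqrt p\,(\eta_*^2+\sigma)$.

## 7 Conclusion

Coupling lets NRPCA carry information across a distance of order $p^{1/4}$ patch radii while keeping the accuracy of a single patch. Under the fourth-moment condition (4) it is minimax optimal, and patchwise robust PCA is not. Our upper bound is an average over the samples, and the separation is proved for the entrywise loss. We have not obtained a bound for each individual sample, or the best dependence of $\alpha$ on $d$ and $\mu$.

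## 8 Appendix

Federer's criterion [7, Theorem 4.18] states that $\mathcal M$ has reach at least $R$ if and only if
$$\|(I-Q_x)(y-x)\|\le\|y-x\|^2/(2R)\qquad\text{for all }x,y\in\mathcal M. \tag{6}$$
We also use the following standard consequences of reach at least $1$ [1, 2].

- The second fundamental form has norm at most $1$.
- If $\|x-y\|\le1$, then the geodesic distance from $x$ to $y$ and $\|Q_x-Q_y\|$ are both at most $2\|x-y\|$.
- On the unit ball of $T_x$, the map $\exp_x$ is injective and has Jacobian at least $c_d$.
- $c_dt^d\le\operatorname{vol}B(x,t)\le C_dt^d$ for $t\le3/2$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$.

### 8.1 Proof of Theorem 4.2

The proof has three parts. We first control affine functions on one patch. We then bound the mass of any matrix on $\Omega$ by its total mass and its non-affine normal parts. Finally we apply this inequality to $S-\hat S$.

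#### 8.1.1 Affine functions on a patch

Call $f(y)=f_0+\langle v,y-x\rangle$ *affine at $x$* if $v\in T_x$.

**Lemma 8.1.** If $f$ is affine at $x\in\mathcal M$, then
$$|f_0|+\eta\|v\|\le\frac Ck\sum_{j:\,X_j\in B(x,\eta/2)}|f(X_j)|.$$

*Proof.* We may assume $f_0\ge0$. Write $v=\|v\|\hat v$ with $\hat v$ a unit tangent vector, and let $y=\exp_x(\eta\hat v/4)$. Then $\|y-x-\eta\hat v/4\|\le\eta^2/32$. The ball $B(y,\eta/16)$ lies in $B(x,\eta/2)$ and contains at least $ck$ samples. On this ball, $f\ge f_0+\eta\|v\|/8$. ∎

Let $\Pi_i$ be the orthogonal projector of $\mathbb R^{I_i}$ onto the restrictions of functions affine at $X_i$. By Lemma 8.1, every $h$ in its range satisfies $\|h\|_\infty\le Ck^{-1}\|h\|_1\le Ck^{-1/2}\|h\|$. Taking $h=\Pi_ie_j$ bounds the diagonal of $\Pi_i$ by $C/k$. Hence
$$\|\Pi_i\|_\infty\le C/k. \tag{7}$$

#### 8.1.2 An inequality for admissible patterns

For $H\in\mathbb R^{p\times n}$, let $H_\Omega$ be its restriction to $\Omega$, and put
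$$D_i=H^{(i)}(I-\Pi_i),\qquad N_i=(I-Q_{X_i})D_i.$$

**Lemma 8.2.** If $\Omega$ is $(\alpha,\eta)$-admissible, then every $H$ satisfies
$$\|H_\Omega\|_1\le C\alpha^{1/\max\{2,d\}}\Big(\|H\|_1+\sqrt{p/k}\,\sum_i\|N_i\|_F\Big).$$

This is a discrete, vector-valued trace inequality. The proof uses Whitney's method of gluing local polynomials, a potential estimate of the kind found in [12], and a critical radius function in the spirit of [14].

*Proof.* Define
$$\Delta=\frac{\sqrt p}{k}\sum_i\sum_{j\in I_i}\|D_ie_j\|.$$
By (A1), $\|Q_xz\|\le\sqrt{\mu d/p}\,\|z\|_1$ for every vector $z$. Thus $\|D_ie_j\|\le\|N_ie_j\|+\sqrt{\mu d/p}\,\|D_ie_j\|_1$. By (7), $\|D_i\|_1\le C\|H^{(i)}\|_1$. Therefore
$$\Delta\le C\Big(\|H\|_1+\sqrt{p/k}\,\sum_i\|N_i\|_F\Big). \tag{8}$$

For each row and patch, set
$$m_{a,i}=\frac1k\sum_{j\in I_i}|H_{aj}|,\qquad o_{a,i}=\frac1k\sum_{j\in I_i}|(D_i)_{aj}|,\qquad\kappa_{a,i}=\eta^{-2}o_{a,i}+m_{a,i}.$$
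In Steps 1–3 we fix $a$ and omit it from these symbols and from the functions constructed there.

**Step 1: gluing the affine fits.** Let $f_i$ be the function affine at $X_i$ whose values on $I_i$ form row $a$ of $H^{(i)}\Pi_i$, and let $v_i$ be its slope. By (7) and Lemma 8.1,
$$|f_i(X_i)|+\eta\|v_i\|\le Cm_i.$$
On $\mathcal M$, define
$$w_i(x)=\frac{\chi(\|x-X_i\|/\eta)}{\sum_l\chi(\|x-X_l\|/\eta)},\qquad u=\sum_iw_if_i.$$
By (A2) and the bound on the second fundamental form, the covariant derivatives satisfy $|\nabla^sw_i|\le C/(k\eta^s)$ for $s=0,1,2$. With $J_x=\{i:\|X_i-x\|\le\eta/2\}$, we claim that
$$|u(x)|\le\frac Ck\sum_{i\in J_x}m_i,\qquad|\nabla^2u(x)|\le\frac Ck\sum_{i\in J_x}\kappa_i. \tag{9}$$

The first bound is immediate. For the second, take $i\in J_x$ and let $\bar f_i(y)=f_i(x)+\langle Q_xv_i,y-x\rangle$. This function is affine at $x$, and it has the same value and gradient there as $f_i$. Since $\|(I-Q_x)v_i\|\le C\eta\|v_i\|\le Cm_i$, the curvature bound and (6) give
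$$|\nabla^2f_i(x)|\le Cm_i,\qquad|f_i-\bar f_i|\le C\eta^2m_i\ \text{ on }B(x,\eta/2).$$
As $J_x\subseteq I_i$, it follows that
$$\frac1k\sum_{j\in J_x}|\bar f_i(X_j)-H_{aj}|\le C\eta^2\kappa_i.$$
Choose $l\in J_x$ with $\kappa_l$ minimal. Lemma 8.1, applied to $\bar f_i-\bar f_l$, yields
$$|(f_i-f_l)(x)|+\eta\,|\nabla(f_i-f_l)(x)|\le C\eta^2\kappa_i.$$
Differentiating $u=f_l+\sum_iw_i(f_i-f_l)$ twice at $x$ now proves (9).

**Step 2: a potential estimate.** If $\varphi\in C^2[0,t]$ and $s\le t/2$, then
$$|\varphi(0)-2\varphi(s)+\varphi(2s)|\le t\int_0^t|\varphi''|.$$
Averaging over $s\in[t/4,t/2]$ gives $|\varphi(0)|\le\frac8t\int_{t/4}^t|\varphi|+t\int_0^t|\varphi''|$. Apply this to $u$ along each unit-speed geodesic from $x$, and average over directions. For $t\le1$, the Jacobian bound gives
$$|u(x)|\le C\int_{B(x,t)}\Big(\frac{|u(y)|}{t^d}+\frac{t\,|\nabla^2u(y)|}{\|x-y\|^{d-1}}\Big)\,dy.$$
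The volume bounds imply
$$\int_{B(X_i,\eta/2)}\|x-y\|^{1-d}\,dy\le C\eta^d(\eta+\|x-X_i\|)^{1-d}.$$
Substituting (9) and using $\eta^d/k=1/n$, we obtain, for $\eta\le t\le1$,
$$|u(x)|\le\frac Cn\sum_{i:\,\|X_i-x\|\le3t/2}\Big(\frac{m_i}{t^d}+\frac{t\,\kappa_i}{(\eta+\|x-X_i\|)^{d-1}}\Big). \tag{10}$$

**Step 3: choosing the radius.** Call a pair $(z,t)\in\mathcal M\times[\eta,\infty)$ *heavy* if $\nu_a(B(z,t))>\alpha K(5t)^d$. Define
$$\tau(x)=\max\Big\{\eta,\ \sup_{(z,t)\text{ heavy}}\big(2t-\tfrac12\|x-z\|\big)\Big\}.$$
This function is finite and $\frac12$-Lipschitz.

Only pairs with $\|x-z\|\le4t$ matter in the supremum. For such a pair, $B(z,t)\subseteq B(x,5t)$. The upper bound in (A2) holds trivially for radii above $1$, so $\nu_a(B(x,5t))>\alpha\,\nu(B(x,5t))$ and hence $\ell_a(x)\ge5t$. Moreover, $(x,6\tau(x))$ is not heavy, since otherwise $\tau(x)\ge12\tau(x)$. Thus
$$\tau(x)\le\max\{\eta,\ell_a(x)\},\qquad\nu_a(B(x,6\tau(x)))\le C\alpha\,\tau(x)^d. \tag{11}$$

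Write $\tau_i=\tau(X_i)$, which is at most $1$. We claim that
$$\int_{B(X_i,6\tau_i)}\frac{d\nu_a(x)}{(\eta+\|x-X_i\|)^{d-1}}\le C\alpha^{1/d}\tau_i. \tag{12}$$
Put $r=\alpha^{1/d}\tau_i$. By (11), the region where $\eta+\|x-X_i\|\ge r$ contributes at most $C\alpha\tau_i^dr^{1-d}=Cr$. Split the remaining region into shells on which $\eta+\|x-X_i\|\in[2^s\eta,2^{s+1}\eta)$, with $s\ge0$ and $2^s\eta<r$. By (A2), each shell contributes at most $C2^s\eta$. These contributions sum to at most $Cr$, which proves (12).

Apply (10) with $x=X_j$ and $t=\tau_j$, and sum over $j\in\Omega_a$. If $\|X_i-X_j\|\le3\tau_j/2$, the Lipschitz property gives $\tau_j/4\le\tau_i\le2\tau_j$, and so $X_j\in B(X_i,6\tau_i)$. Exchanging the sums and using (11) and (12),
$$\sum_{j\in\Omega_a}|u(X_j)|\le C\sum_i\big(\alpha m_i+\alpha^{1/d}\tau_i^2\kappa_i\big)\le C\alpha^{1/d}\sum_i\Big(m_i+\frac{\tau_i^2}{\eta^2}\,o_i\Big). \tag{13}$$

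**Step 4: summing over the coordinates.** Restore the index $a$. By (4) and (11), $\sum_a(\tau_{a,i}/\eta)^4\le2p$. Cauchy–Schwarz in each column of $D_i$ gives
$$\sum_{i,a}\frac{\tau_{a,i}^2}{\eta^2}\,o_{a,i}\le\sqrt2\,\Delta.$$
Also $\sum_{i,a}m_{a,i}\le C\|H\|_1$. Hence (13) implies
$$\sum_{(a,j)\in\Omega}|u_a(X_j)|\le C\alpha^{1/d}(\|H\|_1+\Delta).$$

Finally, $H_{aj}-u_a(X_j)=\sum_{i:\,j\in I_i}w_i(X_j)(D_i)_{aj}$. Each column of $\Omega$ has at most $\alpha p$ entries, so
$$\sum_{(a,j)\in\Omega}|H_{aj}-u_a(X_j)|\le\frac Ck\sum_i\sum_{j\in I_i}\sqrt{\alpha p}\,\|D_ie_j\|=C\sqrt\alpha\,\Delta.$$
Adding the last two bounds and using (8) proves the lemma. ∎

#### 8.1.3 Deriving the error bound

Let $\Phi(Z)=\min_L\{\lambda\|Z-L\|_F^2+\|\mathcal C(L)\|_*\}$. If $\|G\|\le1$ and $G\mathbf 1=0$, then $\|\mathcal C(L)\|_*\ge\langle G,L\rangle$. Minimizing over $L$ gives
$$\Phi(Z)\ge\langle G,Z\rangle-\frac{\|G\|_F^2}{4\lambda}. \tag{14}$$

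Put $H=S-\hat S$ and $\epsilon=\sqrt k\,(\eta^2+\sigma)$. On patch $i$, write
$$X^{(i)}+E^{(i)}=L+R,\qquad L=X_i\mathbf 1^T+Q_{X_i}(X^{(i)}-X_i\mathbf 1^T).$$
By (6) and (A3), $\|R\|_F\le C\epsilon$. Since $\lambda=b/\epsilon$,
$$\Phi(L+R)\le\|\mathcal C(L)\|_*+Cb\epsilon.$$

Let $\mathcal C(L)=U\Sigma V^T$ be a reduced singular value decomposition. The columns of $U$ lie in $T_{X_i}$. The rows of $L$, the columns of $V$ and the vector $\mathbf 1$ lie in the range of $\Pi_i$. By (A1) and (7), for $b_0$ large enough,
$$\|UV^T\|_\infty\le C/\sqrt{pk}\le\beta/2.$$
Take $G=UV^T+N_i/\|N_i\|_F$, omitting the second term if $N_i=0$. The two terms have orthogonal row spaces and orthogonal column spaces. Hence $\|G\|\le1$ and $\|G\|_F^2\le d+1$. Also $G\mathbf 1=0$, so (14) gives
$$\Phi(L+R+H^{(i)})\ge\|\mathcal C(L)\|_*+\|N_i\|_F-\tfrac\beta2\|H^{(i)}\|_1-C\epsilon.$$
Since $S$ vanishes outside $\Omega$,
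$$\|\hat S^{(i)}\|_1-\|S^{(i)}\|_1\ge\|H^{(i)}\|_1-2\|H_\Omega^{(i)}\|_1.$$

The objective at $\hat S$ is at most the objective at $S$. Summing the preceding bounds over $i$ therefore yields
$$\sum_i\|N_i\|_F+\frac{\beta k}{2K}\|H\|_1\le Cbn\epsilon+C\beta k\|H_\Omega\|_1.$$
By Lemma 8.2, the hypothesis on $\alpha$, and the identity $\beta k\sqrt{p/k}=b$, the last term is at most
$$Cc_0\Big(\beta k\|H\|_1+\sum_i\|N_i\|_F\Big).$$
For small $c_0$ this is at most half of the left side. Thus
$$\|H\|_1\le\frac{Cbn\epsilon}{\beta k}=Cn\sqrt p\,(\eta^2+\sigma).$$
The bound for $\hat X-X=H+E$ follows from $\|E\|_1\le n\sqrt p\,\sigma$. ∎

### 8.2 Proof of Corollary 4.3

Let $\omega=\alpha\log(1/\rho)-\log2$, which is as large as we wish when $\rho_0$ is small. Among $m$ given entries, more than $\alpha m$ lie in $\Omega$ with probability at most $2^m\rho^{\alpha m}=e^{-\omega m}$.

Fix $i$. The balls centered at $X_i$ are nested, so we may take a union bound over their cardinalities. By (A2),
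$$\mathbb P(\ell_a(X_i)>t)\le2\exp\big(-\omega K^{-1}n\max\{t,\eta\}^d\big),\qquad0\le t\le1. \tag{15}$$
Let $\zeta=\min\{1,d/4\}$ and $\xi_a=(\min\{\ell_a(X_i),1\}/\eta)^4$. The $\xi_a$ are independent. Condition (A2) implies $n\eta^d\ge1/K$, so
$$\mathbb P(\xi_a>y)\le2\exp(-\omega K^{-2}\max\{1,y^\zeta\}),\qquad y\ge0.$$
For large $\omega$ this gives $\mathbb E[\xi_ae^{\xi_a^\zeta}]\le1/2$. In particular, $\mathbb P(\max_a\xi_a>p)\le e^{-p^\zeta}$.

Put $\xi_a'=\xi_a1_{\{\xi_a\le p\}}$ and $s=p^{\zeta-1}$. Then $s\xi'_a\le\xi_a^\zeta$, and the inequality $e^y\le1+ye^y$ gives $\mathbb Ee^{s\xi_a'}\le1+s/2$. Hence $\mathbb P(\sum_a\xi_a'>p)\le e^{-p^\zeta/2}$.

The column bound fails with probability at most $e^{-\omega p}$. By (15), some $\ell_a(X_i)$ exceeds $1$ with probability at most $2pe^{-\omega n/K}$. For large $\omega$, both are at most $e^{-p}$. Summing the four failure probabilities over $i$ finishes the proof. ∎

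### 8.3 Proof of Theorem 5.1

Fix $a$ and write $g_j=g_a(X_j)$. Go through the samples with $g_j>0$ in order of decreasing $g_j$. Select $j$ unless $\|X_j-X_l\|\le g_l/8$ for some previously selected $l$. On $\mathbb R^p$, define
$$f_a(x)=\sum_{j\text{ selected}}g_j^4\,\chi(2\|x-X_j\|/g_j).$$
The $j$th term equals $g_j^4$ within distance $g_j/8$ of $X_j$ and vanishes beyond distance $g_j/4$. Thus $f_a(X_j)=0$ for $j\notin\Omega_a$, and $f_a(X_j)\ge g_j^4$ for all $j$.

Given $x\in\mathbb R^p$, let $X_i$ be a sample nearest to $x$. If $x$ lies in the support of the $j$th term, then $\|X_i-X_j\|\le g_j/2$. Since $g_a$ is $1$-Lipschitz, $g_j/2\le g_i\le3g_j/2$. All such $X_j$ therefore lie in $B(X_i,g_i)$ and are $g_i/12$-separated. By the volume bounds, there are at most $C_d$ of them. The Euclidean derivatives thus satisfy
$$\|Df_a(x)\|\le C_d\,g_a(X_i)^3,\qquad\|D^2f_a(x)\|\le C_d\,g_a(X_i)^2,$$
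with the same $i$ for every $a$.

Set $\Psi(x)=x+c_d\Lambda^{-1}(f_a(x))_{a=1}^p$. For small $c_d$, we have $\|D^2\Psi\|\le1/20$, and each row of $D\Psi-I$ has norm at most $1/(20\sqrt p)$. Hence $\|D\Psi-I\|\le1/20$, so $\Psi$ is a diffeomorphism with the stated distortion. The claims about $X'$ follow from the properties of $f_a$.

It remains to check (A1). For $x,y\in\mathcal M$, the distance from $\Psi(y)-\Psi(x)$ to $D\Psi(x)T_x$ is at most
$$\Big(\frac{21}{20}\cdot\frac14+\frac1{40}\Big)\|y-x\|^2\le\frac12\|\Psi(y)-\Psi(x)\|^2.$$
By (6), $\Psi(\mathcal M)$ has reach at least $1$. Every coordinate of a unit tangent vector of $\Psi(\mathcal M)$ has magnitude at most
$$\frac{20}{19}\Big(\frac12\sqrt{\frac{\mu d}p}+\frac1{20\sqrt p}\Big)\le\sqrt{\frac{\mu d}p},$$
which is the coherence bound. ∎

### 8.4 Proofs of Theorems 5.2 and 5.3

#### 8.4.1 A family of patterns on the sphere

Choose $d+1$ disjoint blocks of $\lfloor p/(2d+2)\rfloor$ coordinates. Let $\mathcal M_0$ be the sphere of radius $2$ in the span of their indicator vectors. It has reach $2$ and coherence at most $8$. At least $p/2$ coordinates vanish on it, and we call these *spare*.

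Partition $\mathcal M_0$ into $n$ cells of equal area and diameter at most $C_dn^{-1/d}$ [9], and take one sample from each cell. A ball of radius $t\ge C_dn^{-1/d}$ then contains $n\min\{t,1\}^d$ samples, up to factors depending on $d$. The same holds on every image $\Psi(\mathcal M_0)$ given by Theorem 5.1. This determines $K_0(d)$.

For $\ell\le1$, fix a maximal $\ell$-separated set of *centers* in $\mathcal M_0$. For $\theta\le1/4$, let $J(\ell,\theta)$ index the samples within distance $\theta\ell$ of a center. The following hold when $n(\theta\ell)^d\ge C_d$.

**(P1)** On $\mathcal M_0$ and on each $\Psi(\mathcal M_0)$, the set $J(\ell,\theta)$ accounts for a fraction at most $C_d\theta^d$ of the samples in any ball of radius at least $\ell$. It accounts for a fraction at least $c_d\theta^d$ in any ball of radius at least $4\ell$.

Indeed, the balls around the centers are disjoint, and each contains on the order of $n(\theta\ell)^d$ samples. By separation, a ball of radius $t\ge\ell$ meets at most $C_d(\min\{t,1\}/\ell)^d$ of them. By maximality, it contains at least $c_d(\min\{t,1\}/\ell)^d$ of them when $t\ge4\ell$.

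**(P2)** Let $A$ be a set of $s$ spare coordinates with $4\theta\ell\le\sqrt{s/p}$. Then Theorem 5.1 applies to the pattern $A\times J(\ell,\theta)$. It raises every entry in $A\times J(\ell,\theta/2)$ by at least $c_d(\theta\ell)^2/\sqrt s$.

Indeed, each center has a sample at distance between $1.5\theta\ell$ and $2.5\theta\ell$, and that sample lies outside $J(\ell,\theta)$. The largest gap radius $g$ at a sample is therefore at most $4\theta\ell$. Since $\Lambda=\sqrt s\,g^2$, the hypotheses of Theorem 5.1 hold. On $J(\ell,\theta/2)$ the gap radii are at least $\theta\ell/2$, which gives the lower bound.

Put $s_0=\lfloor\alpha p/3\rfloor$. From now on, fix $\theta=\theta(d,\alpha)$ such that the upper fraction in (P1) is at most $\alpha$ and $4\theta\le\sqrt{s_0/p}$.

#### 8.4.2 Proof of Theorem 5.2

Take $\Omega=A\times J(\ell,\theta)$ as in (P2). Let $X$ be the samples on $\mathcal M_0$ and $X'$ their images. The observation $\tilde X=X$ arises both from the clean data $X$ with $S=0$ and from the clean data $X'$ with $S=X-X'$.

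In both cases, (P1) shows that the burst radii are at most $\ell$ for the coordinates in $A$, and they vanish for the others. By (P1) and (P2),
$$\frac1n\|X-X'\|_1\ge c\sqrt s\,\ell^2,\qquad\frac1n\sum_i\|X_i-X_i'\|\ge c\,\ell^2.$$
Any estimator incurs at least half of each distance in one of the two cases.

Taking $s=s_0$ and $\ell=\eta$ gives the term $\sqrt p\,\eta^2$ in (a). For the term $\sqrt p\,\sigma$, translate $\mathcal M_0$ by $\sigma p^{-1/2}\mathbf 1$ and let $E$ cancel the translation. Taking $s=1$ and $\ell=p^{1/q}\eta\le p^{-1/2}$ gives (b). ∎

#### 8.4.3 Proof of Theorem 5.3

Let $\ell=p^{1/4}\eta$, $r_0=\theta\ell/8$ and $J=J(\eta,\theta)$. Choose disjoint sets $A,A'$ of $s_0$ spare coordinates and one further spare coordinate $a_0$. A constant $\theta'\le\theta$, depending on $d$ and $\alpha$, is fixed in Case 3 below. We take $p$ large enough that $\theta'r_0\ge8\eta$.

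Let the clean data $X$ be the perturbed samples that (P2) gives for $A\times J(r_0,\theta')$. Form $\tilde X$ by overwriting

- the entries in $\{a_0\}\times J(\ell,\theta)$ with a large number $M$;
- the entries in $A'\times J$ with a much larger number $M'$;
- the entries in $A\times J$ with $0$.

Each column has at most $2s_0+1\le\alpha p$ corrupted entries. By (P1), coordinate $a_0$ has burst radius at most $\ell$, and all other burst radii vanish. The pattern is therefore admissible.

**Case 1: $r\le r_0$.** Take $j\in J(\ell,\theta/2)$. Every patch containing $j$ lies within $J(\ell,\theta)$, so its row $a_0$ is constant and equal to $M$. Setting that row of $L$ to $M$ and that row of $S'$ to zero does not increase $\|\mathcal C(L)\|_*$. It strictly decreases the rest of the objective unless the rows already had these values. Hence every such patch estimates $X_{a_0j}=0$ by $M$. Choosing $M\ge np\eta^2$ settles this case.

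Now let $r>r_0$ and $k_r=n\min\{r,1\}^d$. Each patch has $k_r$ samples, up to factors depending on $d$. By (P1), a fraction between $c_d\theta^d$ and $1/2$ of them lie in $J$. Let $Z$ be the restriction of $M'\mathbf 1_{A'}\mathbf 1_J^T$ to a patch. Then $\mathcal C(Z)=\gamma G_0$, where $\gamma>0$, the matrix $G_0$ has rank one and norm one, and
$$\|G_0\|_\infty\le C_1/\sqrt{pk_r}.$$
The constant $C_1$ depends on $d$ and $\alpha$, but not on $\theta'$.

**Case 2: $r>r_0$ and $\beta\ge2C_1/\sqrt{pk_r}$.** Write the data on the patch as $Z+Y$, where $Y$ does not depend on $M'$. For $G=\min\{1,2\lambda\gamma\}G_0$, inequality (14) is an equality at $Z$, as the choice $L=Z-G/(2\lambda)$ shows. Since $\|G\|_\infty\le\beta/2$, the patch minimizer $\hat S$ satisfies
$$\Phi(Z)-\|Y\|_*+\tfrac\beta2\|\hat S\|_1\le\Phi(Z+Y-\hat S)+\beta\|\hat S\|_1\le\Phi(Z+Y)\le\Phi(Z)+\|Y\|_*.$$
Thus $\|\hat S\|_1\le2\sqrt{pn}\,\|Y\|_*/C_1$, which is bounded independently of $M',r,\lambda,\beta$ and the patch. For large $M'$, every patch therefore estimates the entries in $A'\times J$ by at least $M'/2$. Their true value is $0$, so a large $M'$ settles this case.

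**Case 3: $r>r_0$ and $\beta<2C_1/\sqrt{pk_r}$.** Consider a patch with $m$ samples, data $Y$ and minimizer $(\hat L,\hat S)$. Let $\delta=\beta/(2\lambda)$, and let $[\cdot]$ denote entrywise clipping to $[-\delta,\delta]$. Optimality in $\hat S$ gives
$$Y-\hat S=\hat L+[Y-\hat L]. \tag{16}$$
Optimality in $\hat L$ says that $G=2\lambda[Y-\hat L]$ is a subgradient of $\|\mathcal C(\cdot)\|_*$ at $\hat L$. With the reduced decomposition $\mathcal C(\hat L)=U\Sigma V^T$, this implies
$$G\mathbf 1=0,\qquad GV=U,\qquad G^TU=V,\qquad G\hat L^T=U\Sigma U^T\succeq0.$$
In particular, $\|V^Te_j\|\le\|Ge_j\|\le\beta\sqrt p\le2C_1/\sqrt{k_r}$. Every row $h$ of $\hat L$ lies in the span of $\mathbf 1$ and the columns of $V$. Consequently
$$\|h\|_\infty^2\le C_2\|h\|^2/m,$$
with $C_2$ independent of $\theta'$.

Let $a\in A$, and let $h$ be row $a$ of $\hat L$. Row $a$ of $Y$ vanishes outside $J(r_0,\theta')$. By (P1), it has at most $\varepsilon m$ nonzero entries, where $\varepsilon=C_d\theta'^d$. Fix $\theta'$ so that $2\varepsilon<1/C_2$.

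Suppose that $t=\|h\|_\infty>\delta$. Where $Y_{aj}=0$, we have $[Y_{aj}-h_j]h_j\le-\delta h_j^2/t$. Elsewhere this product is at most $\delta t$. Since $(G\hat L^T)_{aa}\ge0$,
$$0\le\sum_j[Y_{aj}-h_j]h_j\le\varepsilon m\delta t-\frac\delta t\Big(\frac{mt^2}{C_2}-\varepsilon mt^2\Big)=m\delta t\Big(2\varepsilon-\frac1{C_2}\Big)<0.$$
This contradiction shows that $\|h\|_\infty\le\delta$. By (16), every patch leaves the zero entries of row $a$ at zero. Hence $\hat X=0$ on $A\times J$.

The set $J(r_0,\theta'/2)$ contains at least $cn$ samples and consists of disjoint balls of $\mathcal M_0$ of radius at least $4\eta$. By (P1), its intersection with $J$ also contains at least $cn$ samples. At each of these, (P2) gives $X_{aj}\ge c\,\ell^2/\sqrt{s_0}$ for all $a\in A$. Therefore
$$\frac1n\|\hat X-X\|_1\ge c\sqrt{s_0}\,\ell^2\ge c\,p\,\eta^2.\qquad∎$$

### 8.5 Proof of Proposition 6.1

By (A2), a maximal $\frac12$-separated subset of $\mathcal M$ has at most $5^dK$ points. Since $\mathcal M$ is connected, its geodesic diameter is at most $C$. Together with the local comparison of distances, this shows that the geodesic distance between any $x,y\in\mathcal M$ is at most $C\|x-y\|$. Integrating the coherence bound along a shortest geodesic gives
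$$\|x-y\|_\infty\le Cp^{-1/2}\|x-y\|.$$
For $\alpha\le c$, deleting any $4\alpha p$ or fewer coordinates of $x-y$ therefore leaves at least half of its norm.

The trimmed distance $d_{ij}$ is the smallest norm obtainable from $\tilde X_i-\tilde X_j$ by deleting at most $2\alpha p$ coordinates. Deleting the supports of $S_i$ and $S_j$ gives an upper bound. Deleting them in addition to the minimizing set gives a lower bound. Hence
$$\tfrac12\|X_i-X_j\|-2\sigma\le d_{ij}\le\|X_i-X_j\|+2\sigma.$$
Since $\sigma\le\eta/4$, both inclusions in (2) follow. ∎
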